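# Beyond Budget Tracking: The Cost of Decoupling Safety From Reward in Constrained MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Hard safety constraints can be compiled away: a safe set is computed once, and an unconstrained solver then handles any reward inside it. Budget-conditioned reachability and probabilistic shielding seek the same separation for constraints on expected cumulative cost. We ask how large an unconstrained MDP, built without seeing the reward, must be if all its policies are safe up to $\epsilon$ and it loses at most $\epsilon$ on every reward. For a constrained MDP of size $n$ with $k$ constraints, the answer is governed by $\Gamma=n\binom{k+m}{k}$, where $m=\lceil\epsilon^{-2}\ln n\rceil$. *First*, we construct such an MDP of size $\Gamma^{O(1)}$ that loses no reward, for arbitrary stochastic dynamics. *Second*, we prove a matching unconditional lower bound for $k\ge m$, which allows arbitrary auxiliary states, actions and cycles. Thus, at a small fixed accuracy, polynomial-size decoupling is always possible if and only if $k=O(\log n)$, and for $k=n$ the optimal size is $n^{\Theta(\epsilon^{-2}\log n)}$. *Finally*, we show that a single constraint already requires size polynomial in $1/\epsilon$, and size $2^{\Omega(\sqrt n)}$ if no error is allowed.

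## 1 Introduction

Constrained Markov decision processes (CMDPs) describe agents that maximize reward while keeping several expected costs below given thresholds (Altman 1999). They are usually solved by linear programming or by alternating between a policy and Lagrange multipliers. Both methods treat safety and reward together.

Brahmanage and Kumar (2026) propose to separate them. They add a budget to the state, update it using a cost critic, and remove actions that the budget cannot support. The resulting MDP does not depend on the reward, and all its policies meet the constraint. In deterministic problems it retains every feasible deterministic policy. In stochastic problems it can exclude feasible policies, and its proposed extension to several costs comes without a guarantee. This raises a question about the approach as a whole: *what does it cost to decouple safety from reward while retaining the constrained optimum?*

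**Approach overview.** We allow any finite unconstrained MDP whose dynamics are fixed before the reward is known, and we measure its number of state–action pairs. For the upper bound, we replace the budget vector by a debt vector of bounded total size. Debt that does not fit is written off, and one scalar budget controls the write-offs. For the lower bound, we evaluate a small MDP on many linear combinations of the costs. We show that if it is safe on all of them, it must lose reward on a task concentrated on a small random set of actions.

**Related work.** Agent-chosen successor budgets preserve optimality with one constraint, at the price of continuous state and action spaces (Carrara et al. 2019; Hamel-De le Court, Belardinelli, and Goodall 2025). Rounded budget vectors give finite algorithms of complexity $(n/\epsilon)^{O(k)}$ (McMahan 2025). Heck et al. (2026) show that a shield on the original action space cannot be both safe and maximally permissive. Their result does not restrict reductions with auxiliary actions.

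The closest size lower bound is due to Hertrich and Stargalla (2026), for tropical circuits with scalar gates. Their result on the Birkhoff polytope implies an exponential bound for *exact, acyclic* decouplings with a growing number of constraints. They leave approximation open. Our bounds allow approximation and cycles, and one of them needs only a single constraint. Appendix B gives further comparisons and credits the ideas used in the proofs.

**Our contributions are:**

- We construct a **lossless decoupling** of size $\Gamma^{O(1)}$ for every feasible CMDP. At fixed accuracy, the exponent of $n$ grows only logarithmically with $k$.
- We prove a **matching lower bound** for $k\ge m$. At any small fixed accuracy, this determines the optimal size up to a constant factor in the exponent, with a threshold for polynomial size at $k=\Theta(\log n)$.
- We show that the optimal size for **one constraint** is $(n/\epsilon)^{\Theta(1)}$, down to $\epsilon=2^{-\sqrt n}$.

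## 2 Preliminaries

### 2.1 Constrained Markov Decision Process

We specify a CMDP without its reward, as $\mathcal M=\langle S,A,T,\gamma,\mu_0,C,\delta\rangle$. The rows $c_1,\dots,c_k\in[0,1]^{S\times A}$ of $C$ are costs, and $\delta\in[0,1]^k$ contains their thresholds. We say that $\mathcal M$ has *size at most $n$* if $|S||A|\le n$ and $1/(1-\gamma)\le n$. Throughout, $n\ge2$.

Policies may be randomized and history-dependent. The normalized occupancy measure of $\pi$ is

$$x^\pi(s,a)=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr\nolimits_\pi(s_t=s,\ a_t=a).$$

These probability vectors form a polytope $X$. Every $x\in X$ is realized by the stationary policy $\pi(a\mid s)\propto x(s,a)$ (Altman 1999). We call $x\in X$ *feasible* if $Cx\le\delta$, and we assume that a feasible $x$ exists. For a reward $r$, put

$$\mathrm{OPT}(r)=\max\{r\cdot x: x\in X,\ Cx\le\delta\}.$$

We write $\mathbf e_i$ for a unit vector and $y^+$ for the coordinatewise positive part of $y$.

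### 2.2 Labelled MDPs

A *labelled MDP* has a finite state set $U$, a start state $u_0$ and a terminal state $\bot$. Every nonterminal state has a finite, nonempty set of actions. From every state, every policy reaches $\bot$ almost surely. Cycles are allowed, and discounting is the special case of a fixed termination probability. The *size* is the number of state–action pairs.

Each pair $e$ carries a label $L_e\in\mathbb R^{S\times A}$ and pays $r\cdot L_e$ when the original reward is $r$. For a policy $\sigma$, define

$$x(\sigma)=\mathbb E_\sigma\sum_t L_{e_t},\qquad V(r)=\max_\sigma\ r\cdot x(\sigma).$$

Let $V_u(r)$ be the optimal value from $u$. We use the standard facts that expected durations are bounded, that $V_u$ satisfies Bellman's equation, and that deterministic stationary policies realize all vertices of the polytope of expected visit counts (Bertsekas and Tsitsiklis 1991; Altman 1999).

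## 3 Decoupling Safety From Reward

### 3.1 Decouplings and Their Size

**Definition 3.1 (Decoupling).** An *$\epsilon$-decoupling* of $\mathcal M$ is a labelled MDP with two properties.

1. *Safety:* every policy $\sigma$ satisfies $x(\sigma)\in X$ and $Cx(\sigma)\le\delta+\epsilon\mathbf 1$.
2. *Completeness:* $V(r)\ge\mathrm{OPT}(r)-\epsilon$ for every $r\in[0,1]^{S\times A}$.

It is *lossless* if $V(r)\ge\mathrm{OPT}(r)$ for every such $r$. Let $N(n,k,\epsilon)$ be the least size that suffices for every CMDP of size at most $n$ with at most $k$ constraints.

To use a decoupling, one solves it without constraints and deploys the stationary policy associated with $x(\sigma)$. Every finite budget-adaptive MDP in the sense of Brahmanage and Kumar, restricted to its permitted actions, is a candidate: the pair $((s,b),a)$ has label $(1-\gamma)\mathbf e_{s,a}$.

Definition 3.1 also permits auxiliary decisions, simulated episodes and states that have no interpretation as budgets. Counting actions is essential. One action per vertex of the feasible polytope always gives an exact decoupling, but choosing among those actions is the original constrained problem.

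**Theorem 3.2 (Size of Decoupling).** For $\epsilon>0$, put $m=\lceil\epsilon^{-2}\ln n\rceil$ and $\Gamma=n\binom{k+m}{k}$. There are absolute constants $\kappa,K>0$ such that the following hold.

1. For all $k\ge1$ and $0<\epsilon\le1$, every CMDP of size at most $n$ with $k$ constraints has a lossless $\epsilon$-decoupling of size at most $\Gamma^K$.
2. If $n\ge K$, $n^{-\kappa}\le\epsilon\le\kappa$ and $\ln k\le n^\kappa$, then
$$\ln N(n,k,\epsilon)\ge\kappa\Big(\ln n+\min\{k,m\}\ln(2+k/m)\Big).$$
3. If $n\ge K$ and $0\le\epsilon\le\kappa$, then, with $1/0=\infty$,
$$N(n,1,\epsilon)\ge\max\Big\{n,\ \min\{1/\epsilon,\,2^{\sqrt n}\}^{\kappa}\Big\}.$$

Within these parameter ranges, the bounds match in the following cases.

| Regime | $N(n,k,\epsilon)$ |
|---|---|
| $k\ge m$ | $n^{\Theta(\epsilon^{-2}\log(2+k/m))}$ |
| fixed $\epsilon$, any $k$ | $n^{\Theta(\log(2+k/\log n))}$ |
| fixed $k$, $\epsilon\ge2^{-\sqrt n}$ | $(n/\epsilon)^{\Theta(1)}$ |

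The constants in the last two rows may depend on the fixed parameter. In the rest of the range of part 2, the upper and lower bounds on $\ln N$ differ by a factor $O(\log(1/\epsilon))$. We do not close that gap.

**Exact safety.** Suppose some policy has slack at least $\zeta\ge\epsilon$ in every constraint. Apply part 1 with thresholds $\delta-\epsilon\mathbf1$. Every policy then meets the original thresholds exactly. Mixing an optimal policy with the slack policy shows that the reward loss is at most $\epsilon/\zeta$.

### 3.2 Debt-Adaptive MDPs

We first reduce $k$ constraints to one. Put

$$\eta=\epsilon/6,\qquad q=\lceil2\eta^{-2}\ln(1+k/m)\rceil.$$

**Definition 3.3 (Debt-Adaptive MDP).** The agent plays $m$ batches, each consisting of $q$ consecutive episodes of $\mathcal M$. Every episode starts from $\mu_0$. Playing $a$ in $s$ has label $(1-\gamma)\mathbf e_{s,a}/(mq)$. With probability $1-\gamma$ the episode then ends, and $(s,a)$ is its *sample*. Otherwise it continues according to $T$.

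The state records the current state of $\mathcal M$, the batch number, the samples of the current batch, and a *debt* $z\in\mathbb Z_{\ge0}^k$ with $\|z\|_1\le m$. Initially $z=0$. At the end of a batch, let $\hat c_j$ be the average of $c_j$ over its samples, and set

$$\xi_j=\big\lceil(\hat c_j-\delta_j)/\eta\big\rceil-2,\qquad z'=(z+\xi-d\mathbf1)^+.$$

Here the *write-off* $d$ is the least nonnegative integer for which $\|z'\|_1\le m$. The samples are then discarded. Let $d(\sigma)$ denote the expected total write-off under $\sigma$.

**Intuition.** The vector $z/m$ acts as a discretized Lagrange multiplier and has exactly $\binom{k+m}{k}$ possible values. A write-off forgives the same amount on every constraint, so one number bounds what has been forgiven on each.

**Lemma 3.4 (Properties of the Debt-Adaptive MDP).**

1. Every $\sigma$ satisfies $x(\sigma)\in X$ and $c_j\cdot x(\sigma)\le\delta_j+\eta\,(3+d(\sigma)/m)$ for all $j$.
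2. Every feasible $x$ equals $x(\sigma)$ for some $\sigma$ with $d(\sigma)\le3m/2$.
3. The size and the maximal expected duration are $\Gamma^{O(1)}$.

The proof is in Appendix A.1.

### 3.3 Budget Update for the Remaining Constraint

The constraint on write-offs can be removed by letting the agent allocate a scalar budget among successor states. The next lemma is a finite version of that known idea, proved in Appendix A.2.

**Lemma 3.5 (Removing One Constraint).** Let $\mathcal N$ be a labelled MDP of size $N_0$, with expected duration at most $H\ge1$ from every state under every policy. Give its pairs costs $g(e)\in[0,1]$. Suppose some policy has expected total cost at most $\tau$, and let $0<\zeta\le1$. There is a labelled MDP $\mathcal N'$ of size $(2N_0H/\zeta)^{O(1)}$ such that:

1. every policy of $\mathcal N'$ yields the same vector $x$ as a policy of $\mathcal N$ with cost at most $\tau+\zeta$;
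2. for every $r$, the value of $\mathcal N'$ is at least the reward of every policy of $\mathcal N$ with cost at most $\tau$.

*Proof of Theorem 3.2(1).* Each write-off is at most $\max_j\xi_j^+\le1/\eta$. Apply Lemma 3.5 to the debt-adaptive MDP, with $g(e)$ equal to $\eta$ times the expected write-off at $e$, with $\tau=3\eta m/2$, and with $\zeta=\eta$.

Every resulting policy has $d(\sigma)\le3m/2+1\le5m/2$. By Lemma 3.4(1), it exceeds each threshold by at most $5.5\eta<\epsilon$. Lemma 3.4(2) gives losslessness. The size is $\Gamma^{O(1)}$ because $\Gamma\ge2m\ge\epsilon^{-2}$. ∎

## 4 Lower Bounds for Every Decoupling

### 4.1 A Normal Form

A labelled MDP is in *normal form* if every state is reachable and every action has a label $\ell\,\mathbf e_i$ with $\ell\ge0$ and at most two successors. We denote these successors by $u',u''$ and their probabilities by $p,1-p$.

**Lemma 4.1 (Normal Form).** Let $\epsilon<1/2$ and $N=N(n,k,\epsilon)$. Then $N\ge n$, and every CMDP in the definition of $N$ has an $\epsilon$-decoupling in normal form with at most $N^6$ states.

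*Proof.* Take one state, $n$ actions and zero costs. For each $i$, completeness supplies a probability vector $x(\sigma)$ whose $i$th entry exceeds $1/2$. These vectors are linearly independent by strict diagonal dominance. They lie in the span of the labels, so $N\ge n$.

For the second claim, start with a decoupling of size at most $N$ and delete unreachable states. Let $v_u(i)$ be the minimal expected total of label coordinate $i$ from $u$. At each pair $e$ of state $u$, replace $L_e$ by $L_e+\mathbb E\,v_{\rm next}-v_u$. This is nonnegative by Bellman's equation. Add an initial step with label $v_{u_0}$, which is nonnegative by safety. By telescoping, the vectors $x(\sigma)$ are unchanged.

Now replace each action by a chain that emits its label one coordinate at a time and then selects its successor by coin flips. At most $(N+n+2)^2\le N^6$ states result. ∎

### 4.2 Many Constraints

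The main tool is a statement about the value function of an arbitrary small MDP.

**Definition 4.2 (Dispersing Tests).** Let $\beta>0$ and $B\ge0$. A finite indexed family $\mathcal Z$ of vectors in $[-B,\infty)^n$ is *$(D,\rho)$-dispersing at level $2\beta$* if:

- each coordinate takes at most $n$ values over $\mathcal Z$;
- for any $D$ members, at most $\rho n$ coordinates are below $2\beta$ in all $D$ of them.

For $R\subseteq[n]$, let $r_R$ equal $\beta$ on $R$ and $-B$ elsewhere.

**Theorem 4.3 (Small MDPs Cannot Separate Tests From Random Rewards).** Let $\mathcal Z$ be as above, with $\rho\le1$, and put

$$\theta=\frac{\beta}{2\beta+B},\qquad\omega=\frac6\theta\,\rho^{\theta/3}.$$

Suppose $0<\alpha\le1$ and $2M\omega\le n^{-\alpha}\le1/10$ for a positive integer $M$. Consider an MDP in normal form, with labels in $\mathbb R^n$, whose state set satisfies

$$|\mathcal Z|\ge(6D/\theta)\,n^{12}\,|U|^{9/\alpha}.\tag{1}$$

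Let $R$ be the set of values of $M$ independent uniform draws from $[n]$. With probability at least $3/4$,

$$V(r_R)\le\max_{Z\in\mathcal Z}V(Z).$$

**Intuition.** We price the tests so that each state has many cheapest tests. A mixture of these can raise most small sets of coordinates to level $\beta$ at no extra price. Consequently, each state is sensitive to only a few coordinates of $R$. The prices then give a Bellman upper bound for $r_R$. This bound has no per-step error, so long horizons and cycles do not weaken it. The proof is in Appendix A.3.

Random costs supply many dispersing tests, as Appendix A.4 shows.

**Lemma 4.4 (Random Costs Disperse).** There are absolute constants $\kappa_1,\kappa_2\in(0,1)$ with the following property. Let $n$ be sufficiently large, let $\ln k\le n^{1/4}$, and let $h$ be an integer with $6\ln n\le h\le\min\{k/8,n^{1/4}\}$. Put

$$\beta=\kappa_1\sqrt{(\ln n)/h},\qquad B=\sqrt{6(\ln n)/h}.$$

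There are vectors $\chi_1,\dots,\chi_k\in\{-1,1\}^n$, each with average entry at most $n^{-1/4}$, and a family $\mathcal Z$ in $[-B,\infty)^n$ such that:

1. each member of $\mathcal Z$ is an average of $h$ of the $\chi_j$;
2. $\mathcal Z$ is $(\lceil n^{1/4}\rceil,n^{-\kappa_2})$-dispersing at level $2\beta$;
3. $|\mathcal Z|\ge\frac12\big(1+k/(2h)\big)^{h/8}$.

*Proof of Theorem 3.2(2).* Write $N=N(n,k,\epsilon)$. If $k<60\ln n$, the claim follows from $N\ge n$. Otherwise take

$$h=\Big\lfloor\min\big\{k/8,\ (\kappa_1/10)^2\epsilon^{-2}\ln n\big\}\Big\rfloor.$$

For small enough $\kappa$ and large enough $n$, Lemma 4.4 applies. Here $\beta\ge10\epsilon$, and $\theta=\kappa_1/(2\kappa_1+\sqrt6)$ is an absolute constant.

Consider one state with $n$ actions, discount $1/2$, costs $c_j=(\mathbf1+\chi_j)/2$ and thresholds $\delta_j=1/2+\epsilon$. Feasibility means $\chi_j\cdot x\le2\epsilon$ for all $j$, so the uniform policy is feasible. Take the decoupling given by Lemma 4.1. Safety implies $\chi_j\cdot x(\sigma)\le4\epsilon$, and hence

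$$V(Z)\le4\epsilon\qquad\text{for all }Z\in\mathcal Z.\tag{2}$$

Let $M=\lceil2\epsilon^{-2}\ln(4k)\rceil$. By Hoeffding's inequality, the empirical distribution of $M$ uniform draws is feasible with probability at least $1-ke^{-M\epsilon^2/2}\ge3/4$. On this event $\mathrm{OPT}(\mathbf1_R)=1$, so some $x(\sigma)$ has mass at least $1-\epsilon$ on $R$. If $\kappa\le\theta/2$, then

$$V(r_R)\ge\beta-\epsilon(\beta+B)\ge\beta/2\ge5\epsilon.\tag{3}$$

Put $\alpha=\kappa_2\theta/9$, so that $\omega=(6/\theta)n^{-3\alpha}$. If $\kappa\le\alpha/4$ and $n$ is large, then $M\le n^\alpha$ and $2M\omega\le n^{-\alpha}\le1/10$. Equations (2) and (3) contradict Theorem 4.3 unless (1) fails.

Since $|U|\le N^6$ and $N\ge n$, the failure of (1) gives

$$\ln N=\Omega\big(h\ln(1+k/(2h))\big)=\Omega\big(\min\{k,m\}\ln(2+k/m)\big).$$

Combine this with $N\ge n$ and decrease $\kappa$ if necessary. ∎

**Penalties do not help.** Suppose a reduction has nonnegative labels and adds a fixed, reward-independent penalty to each payment. Require only that, for every $r\in[-1,1]^{S\times A}$, its value is at least $\mathrm{OPT}(r)-\epsilon$ and at most $\epsilon$ above the optimum for thresholds $\delta+\epsilon\mathbf1$.

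Theorem 4.3 still holds, as noted at the end of its proof. Equations (2) and (3) become $V(Z)\le5\epsilon$ and $V(r_R)\ge9\epsilon$. The bound of part 2 therefore also applies to $\ln(N'+n)$, where $N'$ is the size of such a reduction.

### 4.3 One Constraint

With one constraint there are too few tests for Theorem 4.3. The obstruction is instead the precision with which cost must be remembered.

**Theorem 4.5 (One Budget Needs Many States).** Let $M$ be a positive multiple of 100. Consider $M$ absorbing states with a uniform initial distribution, discount $1/2$ and actions $a\in[M]$. Let

$$c(i,a)=2^{-a},\qquad\delta=\frac1M\sum_{a=1}^M2^{-a}.$$

If $0\le\epsilon\le4^{-M}$, every $\epsilon$-decoupling in normal form has at least $2^{M/400}$ states.

The proof is in Appendix A.5. To obtain Theorem 3.2(3), take the largest multiple $M$ of 100 not exceeding $\min\{\sqrt n,\frac12\log_2(1/\epsilon)\}$ and apply Lemma 4.1.

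## 5 Conclusion

Expected-cost constraints can be separated from reward in every finite CMDP, with no reward loss and arbitrarily small violation. At a small fixed accuracy, the resulting MDP can be kept polynomial for logarithmically many constraints, and in the worst case for no more. Exact separation can require superpolynomial size even for one constraint. These limits hold although the original problem has a linear program of size $O(n+k)$.

Our results concern explicit finite reductions built from a known model. They do not address sample complexity or succinct continuous representations. The main remaining question is whether $\Gamma^{\Theta(1)}$ is also the optimal size when $1\ll k\ll m$ and $\epsilon\to0$.

## References

- Althöfer, I. 1994. On sparse approximations to randomized strategies and convex combinations. *Linear Algebra Appl.* 199.
- Altman, E. 1999. *Constrained Markov Decision Processes.* Chapman & Hall.
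- Aurenhammer, F.; Hoffmann, F.; and Aronov, B. 1998. Minkowski-type theorems and least-squares clustering. *Algorithmica* 20.
- Bertsekas, D.; and Tsitsiklis, J. 1991. An analysis of stochastic shortest path problems. *Math. Oper. Res.* 16.
- Boutilier, C.; and Lu, T. 2016. Budget allocation using weakly coupled, constrained Markov decision processes. *UAI*.
- Brahmanage, J.; and Kumar, A. 2026. Beyond hard constraints: Budget-conditioned reachability for safe offline reinforcement learning. arXiv:2603.22292.
- Carl, B. 1985. Inequalities of Bernstein–Jackson-type and the degree of compactness of operators in Banach spaces. *Ann. Inst. Fourier* 35.
- Carrara, N.; et al. 2019. Budgeted reinforcement learning in continuous state space. *NeurIPS*.
- Hamel-De le Court, E.; Belardinelli, F.; and Goodall, A. 2025. Probabilistic shielding for safe reinforcement learning. arXiv:2503.07671.
- Hamel-De le Court, E.; Ohlmann, G.; and Belardinelli, F. 2025. ProSh: Probabilistic shielding for model-free reinforcement learning. arXiv:2510.15720.
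- Heck, L.; Macák, F.; Andriushchenko, R.; Češka, M.; and Junges, S. 2026. Shields to guarantee probabilistic safety in MDPs. arXiv:2605.10888.
- Hertrich, C.; and Stargalla, M. 2026. Tropical circuits with scalar multiplication gates. arXiv:2607.11540.
- Jukna, S.; and Seiwert, H. 2020. Approximation limitations of pure dynamic programming. arXiv:2012.12831.
- Klein, P.; and Young, N. 2015. On the number of iterations for Dantzig–Wolfe optimization and packing-covering approximation algorithms. *SIAM J. Comput.* 44.
- Ledoux, M.; and Talagrand, M. 1991. *Probability in Banach Spaces.* Springer.
- McMahan, J. 2025. Polynomial-time approximability of constrained reinforcement learning. *ICML*.
- Misra, J.; and Gries, D. 1982. Finding repeated elements. *Sci. Comput. Program.* 2.
- Neely, M. 2010. *Stochastic Network Optimization with Application to Communication and Queueing Systems.* Morgan & Claypool.
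- Raz, R.; and McKenzie, P. 1999. Separation of the monotone NC hierarchy. *Combinatorica* 19.
- Razborov, A. 1985. Lower bounds on the monotone complexity of some Boolean functions. *Soviet Math. Dokl.* 31.
- Rigollet, P.; and Hütter, J.-C. 2023. *High-Dimensional Statistics.* Lecture notes.
- Sootla, A.; et al. 2022. Sauté RL: Almost surely safe reinforcement learning using state augmentation. *ICML*.
- Talagrand, M. 2021. *Upper and Lower Bounds for Stochastic Processes*, 2nd ed. Springer.
- Yu, K.; Bae, S.; and Lee, D. 2026. Learning infinite-horizon average-reward CMDPs via state augmentation. arXiv:2609.39093.

## A Theoretical Results

### A.1 Proof of Lemma 3.4

**1. Write-offs control all violations.** Under any $\sigma$, the probability that a given episode has sample $(s,a)$ is $1-\gamma$ times its expected number of visits to $(s,a)$. The law of the sample is therefore an occupancy measure of $\mathcal M$. The vector $x(\sigma)$ is the average of these $mq$ laws, so it belongs to $X$.

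Each update satisfies $z_j'\ge z_j+\xi_j-d$. Summing over batches gives $\sum\xi_j\le m+\sum d$. Also $\hat c_j-\delta_j\le\eta(\xi_j+2)$. Averaging over the $m$ batches and taking expectations proves the inequality.

**2. Feasible policies need few write-offs.** Play a stationary policy with feasible occupancy $x$ in every episode. The samples are independent with law $x$, and $x(\sigma)=x$.

Fix a batch and condition on its initial debt $z$. Put $y=(z+\xi)^+$. If $d\ge1$, minimality of $d$ shows that $\tilde y=(y-(d-1)\mathbf1)^+$ has $\|\tilde y\|_1>m$. Since $y_j^2\ge\tilde y_j^2+2(d-1)\tilde y_j$ and $z'\le\tilde y$,

$$\|z'\|_2^2\le\|y\|_2^2-2m(d-1).\tag{4}$$

This also holds when $d=0$.

Put $Y_j=(\hat c_j-c_j\cdot x)/\eta$ and $v=1/(4q\eta^2)$. Then $\xi_j\le Y_j-1$, $\mathbb EY_j=0$ and $\operatorname{Var}Y_j\le v$. Hoeffding's inequality gives $\Pr(Y_j\ge b)\le e^{-b^2/(2v)}$ for $b\ge0$.

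If $z_j\ge1$, then $\mathbb Ey_j^2\le(z_j-1)^2+v\le z_j^2+v$. If $z_j=0$, then

$$\mathbb Ey_j^2\le\int_0^\infty2b\,e^{-(1+b)^2/(2v)}\,db\le2ve^{-1/(2v)}.$$

At most $\min\{k,m\}$ entries of $z$ are positive. Hence

$$\mathbb E\|y\|_2^2-\|z\|_2^2\le v\min\{k,m\}+2kve^{-1/(2v)}.$$

If $k\le m$, our choice of $q$ gives $v\le m/(4k)$. If $k>m$, it gives $v\le1/4$ and $e^{-1/(2v)}\le m/k$. In both cases the right side is at most $m$.

Take expectations in (4) and sum over batches. Since the initial debt is zero, $0\le m^2-2m\,(d(\sigma)-m)$. Thus $d(\sigma)\le3m/2$.

**3. Size.** There are at most $1+mq\,n^q\binom{k+m}{k}$ pairs, and the expected duration is at most $1+mqn$. Moreover,

$$q\ln n\le\ln n+72\,m\ln(1+k/m)\le72\ln\Gamma,$$

because $\binom{k+m}{m}\ge(1+k/m)^m$. Together with $m\le\Gamma$, this proves the claim. ∎

### A.2 Proof of Lemma 3.5

**Construction.** Split transitions into coin flips, so that every action has at most two successors. This increases $N_0$ and $H$ polynomially. Take the new $H$ to be an integer and put $h=1/\lceil3H/\zeta\rceil$. Let $G^*(u)$ be the minimal expected cost from $u$.

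The states of $\mathcal N'$ are the pairs $(u,b)$ with $b\in h\mathbb Z\cap[G^*(u),H]$. Reaching any $(\bot,b)$ ends the process. An action at $(u,b)$ consists of an action $e$ at $u$ and valid successor states $(u',b')$, $(u'',b'')$ satisfying

$$g(e)+pb'+(1-p)b''\le b+h.\tag{5}$$

It inherits the label and probabilities of $e$.

A new start state offers every lottery between valid states $(u_0,b')$ and $(u_0,b'')$ with $p\in h\mathbb Z\cap[0,1]$ and

$$pb'+(1-p)b''\le\tau+2hH.\tag{6}$$

These lotteries have label zero. The size is as claimed.

Let $\sigma$ be a deterministic stationary policy with cost-to-go $G^\sigma$. Whenever $b\ge G^\sigma(u)$, its action satisfies (5) if each successor receives its value of $G^\sigma$, rounded up to the grid. Applying this to a cost-minimizing policy shows that every nonterminal $(u,b)$ has an action. The same policy supplies an initial lottery. Termination is inherited from $\mathcal N$.

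**1. Safety.** A policy of $\mathcal N'$ defines a policy of $\mathcal N$ that keeps the budget in memory. Sum (5) along the run and take expectations. The final budget is nonnegative, so by (6) the cost is at most $\tau+3hH\le\tau+\zeta$.

**2. Completeness.** Every vertex of a polytope cut by one halfspace is a vertex of the original polytope or lies on one of its edges. The constrained optimum in $\mathcal N$ is therefore a mixture of two deterministic stationary policies.

Round the mixing probability to the grid in favor of the policy with higher reward, and round both initial costs up. The expected initial budget is at most $\tau+hH+h$, so (6) holds. Both policies can then be followed as described above, and the reward does not decrease. ∎

### A.3 Proof of Theorem 4.3

Put $t=\lceil\ln|U|/(\alpha\ln n)\rceil$. Below, all sets $I,J\subseteq[n]$ have size at most $2t+1$, and all sequences have length at most $2t+1$. Since $n\ge10$, assumption (1) implies

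$$|\mathcal Z|\ge(6D/\theta)\,|U|\,(4n^3)^{2t+1}.\tag{7}$$

**1. Pricing the tests.** Let $W_u=V_u(\mathbf1)\ge0$. For a distribution $\nu$ on $\mathcal Z$, define

$$f_{u,I}(\nu)=\mathbb E_\nu V_u(Z)+W_u\sum_{i\in I}(\beta-\mathbb E_\nu Z_i)^+.$$

There are $P\le|U|(2n)^{2t+1}$ pairs $(u,I)$. Choose distributions $\nu_{u,I}$ minimizing $\sum_{u,I}f_{u,I}(\nu_{u,I})$ subject to

$$\sum_{u,I}\nu_{u,I}(Z)=P/|\mathcal Z|\qquad\text{for every }Z\in\mathcal Z.\tag{8}$$

Uniform distributions are feasible, and the problem can be written as a bounded linear program. Duality gives prices $\phi:\mathcal Z\to\mathbb R$ such that every $\nu_{u,I}$ attains

$$\psi(u,I):=\min_\nu\big\{f_{u,I}(\nu)+\mathbb E_\nu\phi(Z)\big\},$$

where the minimum is over all distributions on $\mathcal Z$. The function $\psi(u,I)$ is nondecreasing in $I$.

Let $\mathcal Q_{u,I}$ be the set of distributions that are supported within the support of $\nu_{u,I}$ and have the same coordinate means on $I$. Every $\nu\in\mathcal Q_{u,I}$ is also a minimizer. Indeed, the objective is affine on $\mathcal Q_{u,I}$, and the segment from $\nu$ to $\nu_{u,I}$ extends slightly beyond $\nu_{u,I}$ within this set.

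Say that $(u,I)$ *covers* $J$ if some $\nu\in\mathcal Q_{u,I}$ has $\mathbb E_\nu Z_i\ge\beta$ for every $i\in J$. In that case, provided $|I\cup J|\le2t+1$,

$$\psi(u,I\cup J)=\psi(u,I).\tag{9}$$

**2. Few sequences are bad.** Fix $(u,I)$. Partition the support of $\nu_{u,I}$ into classes according to $(Z_i)_{i\in I}$. There are at most $n^{2t+1}$ classes. Call a class *large* if it has at least $2D(2n)^{2t+1}$ members. By (8), each test has mass at most $P/|\mathcal Z|$. By (7), the other classes have total mass at most $\theta/3$.

For a set $\mathcal A$ of at least $2D$ tests, call a coordinate $i$ *useful* if at least $|\mathcal A|/(2n)$ members have $Z_i\ge2\beta$. Fewer than $|\mathcal A|/2$ members reach $2\beta$ on some non-useful coordinate. So at least $D$ members reach it on none, and dispersion shows that there are at most $\rho n$ non-useful coordinates.

Process a sequence $i_1,\dots,i_l$ within each large class as follows. If the next coordinate is useful for the current set, keep only the tests that reach $2\beta$ there. Otherwise record a *miss* and keep the set. The set always retains at least $2D$ members. In classes that are not large, count every step as a miss.

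Call the sequence *bad for $(u,I)$* if its number of misses, averaged over classes with their $\nu_{u,I}$-masses, exceeds $\theta l$. For a bad sequence, the large classes with at least $\theta l/3$ misses have total mass at least $\theta/3$.

For a uniformly random sequence and a fixed large class, each step is a miss with conditional probability at most $\rho$. The probability of at least $\theta l/3$ misses is therefore at most $2^l\rho^{\theta l/3}$. Markov's inequality gives

$$\#\{\text{bad sequences of length }l\}\le(3/\theta)\,2^l\rho^{\theta l/3}n^l\le(\omega n)^l.\tag{10}$$

**3. A set containing no bad sequence is covered.** Suppose that no sequence of distinct elements of $J$ is bad for $(u,I)$. The empty set is covered, so assume $J\neq\emptyset$. Take nonnegative weights $w$ on $J$ summing to one, and list $J$ as $i_1,\dots,i_l$ in nonincreasing order of weight.

Process this sequence. From each large class select a surviving test, and from each other class select any test. Give each selected test the mass of its class. The resulting distribution $\nu$ belongs to $\mathcal Q_{u,I}$.

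Let $\mu_j$ be the mass of the classes that miss at step $j$. Then

$$\mathbb E_\nu Z_{i_j}\ge2\beta-(2\beta+B)\mu_j.$$

No prefix is bad, so $\mu_1+\dots+\mu_j\le\theta j$ for every $j$. Summation by parts gives $\sum_jw_{i_j}\mu_j\le\theta$. Consequently $\sum_{i\in J}w_i\,\mathbb E_\nu Z_i\ge\beta$.

Such a $\nu$ exists for every $w$, and $\mathcal Q_{u,I}$ is compact and convex. By the minimax theorem, one $\nu$ works for all $w$. Thus $(u,I)$ covers $J$.

**4. Each state depends on few coordinates of $R$.** Call $I$ *critical for $u$* if $\psi(u,I')<\psi(u,I)$ for all $I'\subsetneq I$. By (9), such a pair $(u,I')$ does not cover $I\setminus I'$. By Step 3, this difference contains a bad sequence of distinct elements.

Starting from $I'=\emptyset$ and repeatedly adding such a sequence eventually produces $I$. If $|I|=l$, there are at most $2^l$ choices for the successive lengths. By (10), each state has at most $(2\omega n)^l$ critical sets of size $l$.

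A fixed $l$-set lies in $R$ with probability at most $(M/n)^l$. So the probability that $R$ contains, for some state, a critical set of size in $(t,2t+1]$ is at most

$$|U|\sum_{l>t}(2\omega M)^l\le|U|\,n^{-\alpha t}/9\le1/9.$$

Similarly, $R$ contains a sequence of distinct elements that is bad for $(\bot,\emptyset)$ with probability at most $\sum_{l\ge1}(\omega M)^l\le1/19$. With probability at least $3/4$, neither event occurs. Fix such an $R$ and define

$$F(u)=\max\{\psi(u,I):I\subseteq R,\ |I|\le t\}.$$

If $I\subseteq R$ and $|I|\le2t+1$, an inclusion-minimal subset with the same value of $\psi$ is critical. That subset has size at most $t$, so

$$\psi(u,I)\le F(u).\tag{11}$$

**5. A Bellman upper bound.** Consider an action at $u$ with label $\ell\,\mathbf e_i$. Choose $I',I''$ attaining $F(u'),F(u'')$, and put $I=I'\cup I''\cup(\{i\}\cap R)$. Bellman's inequalities give

$$V_u(Z)\ge\ell Z_i+pV_{u'}(Z)+(1-p)V_{u''}(Z),\qquad W_u\ge\ell+pW_{u'}+(1-p)W_{u''}.$$

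For every $\nu$, the quantity $\mathbb E_\nu Z_i+\sum_{j\in I}(\beta-\mathbb E_\nu Z_j)^+$ is at least $\beta$ if $i\in R$, and at least $-B$ otherwise. Hence

$$f_{u,I}(\nu)\ge\ell\,r_R(i)+pf_{u',I}(\nu)+(1-p)f_{u'',I}(\nu).$$

Add $\mathbb E_\nu\phi$ and minimize. By (11) and monotonicity of $\psi$,

$$F(u)\ge\ell\,r_R(i)+pF(u')+(1-p)F(u'').\tag{12}$$

Summing (12) along any policy shows that $V(r_R)\le F(u_0)-F(\bot)$.

**6. The start and terminal states.** Since $f_{\bot,I}=0$, we have $F(\bot)=\min_Z\phi(Z)$, and $\nu_{\bot,\emptyset}$ is supported on minimizers of $\phi$. Let $I$ attain $F(u_0)$. By the choice of $R$ and Step 3, some $\nu\in\mathcal Q_{\bot,\emptyset}$ has all its means on $I$ at least $\beta$. Therefore

$$F(u_0)\le\mathbb E_\nu[V(Z)+\phi(Z)]\le\max_ZV(Z)+F(\bot).$$

Together with Step 5, this proves the theorem. ∎

If payments include fixed penalties, include them in $V_u$ but define $W_u$ without them. Each penalty then appears on the right of (12), and the proof is otherwise unchanged.

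### A.4 Proof of Lemma 4.4

We use three standard results. In the first two, $\chi$ is a vector of independent uniform signs, $Y=\max_{d\le D}\langle v_d,\chi\rangle$, and $K_0\ge1$ is an absolute constant.

- **Sudakov minoration for Bernoulli processes** (Talagrand 2021, Section 6.4). If $\|v_d\|_\infty\le1$ and all pairwise Euclidean distances are at least $b$, then $\mathbb EY\ge K_0^{-1}\min\{b\sqrt{\ln D},\,b^2\}$.
- **Concentration** (Ledoux and Talagrand 1991, Chapter 4). If $\|v_d\|_2^2\le h$ for all $d$, then $\Pr(Y\le\mathbb EY-y)\le K_0e^{-y^2/(K_0h)}$ for $y\ge0$.
- **Sparse Varshamov–Gilbert bound** (Rigollet and Hütter 2023, Chapter 4). For $1\le h\le k/8$, there are at least $(1+k/(2h))^{h/8}$ subsets of $[k]$ of size $h$ whose pairwise symmetric differences have size at least $h/2$.

Take such a family of subsets and independent uniform signs $\chi_j(i)$. To each subset $G$ associate the test $Z^G=h^{-1}\sum_{j\in G}\chi_j$. Each coordinate takes at most $h+1\le n$ values. Set

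$$\kappa_1=\frac1{4\sqrt8\,K_0},\qquad\kappa_2=\frac{2\kappa_1^2}{K_0}\le\frac1{64},\qquad D=\lceil n^{1/4}\rceil,\qquad\rho=n^{-\kappa_2}.$$

**Dispersion.** Fix $D$ subsets and one coordinate. Apply the first result to their indicator vectors, with $b=\sqrt{h/2}$. Since $h\ge\ln n$, it gives $\mathbb EY\ge4\beta h$. By concentration, all $D$ tests are below $2\beta$ at this coordinate with probability at most $K_0n^{-2\kappa_2}=K_0\rho^2$.

The coordinates are independent. For large $n$, more than $\rho n$ of them fail with probability at most $(eK_0\rho)^{\rho n}\le2^{-\rho n}$. There are at most $k^{hD}\le e^{2n^{3/4}}$ choices of the subsets, while $\rho n\ge n^{63/64}$. The required bound thus holds for all choices with probability $1-o(1)$.

**Remaining properties.** Hoeffding's inequality gives $\Pr(Z_i^G<-B)\le n^{-3}$. The expected fraction of tests with an entry below $-B$ is at most $n^{-2}$. With probability $1-o(1)$, deleting them leaves at least half the family, and deletion preserves dispersion.

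Finally, some $\chi_j$ has average entry above $n^{-1/4}$ with probability at most $ke^{-\sqrt n/2}=o(1)$. All the required properties therefore hold simultaneously for some choice of signs. ∎

### A.5 Proof of Theorem 4.5

Write $M=100h$, and suppose for contradiction that $|U|^2<2^{h/2}$.

Every $x\in X$ has mass $1/M$ on each original state $i$. Hence the expected future label mass on $\{i\}\times A$ from $u$ does not depend on the policy: otherwise, reaching $u$ and continuing in two different ways would violate safety. Call this mass $w_u(i)$. Then $w_{u_0}=\mathbf1/M$ and $w_\bot=0$. Every action with label $\ell\,\mathbf e_{i,a}$ satisfies

$$w_u=\ell\,\mathbf e_i+pw_{u'}+(1-p)w_{u''}.\tag{13}$$

For a permutation $\tau$ of $[M]$, playing $\tau(i)$ in state $i$ costs exactly $\delta$. Define

$$\Delta_u=V_u(c)-\sum_iw_u(i)\,2^{-\tau(i)}.$$

Let $\operatorname{spr}(w)$ be the $h$th largest entry of $w$ minus its $h$th smallest entry, and put $\Lambda=2^{M+1}$.

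**1. Choosing the permutation.** We show that some $\tau$ satisfies

$$\operatorname{spr}(w_u-w_v)\le\Lambda|\Delta_u-\Delta_v|\qquad\text{for all }u,v.\tag{14}$$

Fix $u,v$ such that $w=w_u-w_v$ has positive spread, and draw $\tau$ uniformly. Match the positions of the $h$ largest entries of $w$ with those of its $h$ smallest, forming pairs $(i_l,j_l)$. Reveal the unordered sets $\{\tau(i_l),\tau(j_l)\}$ in turn. They determine

$$y_l=(w(i_l)-w(j_l))\,\big|2^{-\tau(i_l)}-2^{-\tau(j_l)}\big|\ge2^{-M}\operatorname{spr}(w).$$

Call $l$ *fresh* if $y_l/y_{l'}\notin(1/2,2)$ for all $l'<l$. For $a<a'$, the difference $2^{-a}-2^{-a'}$ lies in $[2^{-a-1},2^{-a})$. Each earlier index can therefore spoil freshness for at most three values of $\min\{\tau(i_l),\tau(j_l)\}$.

The conditional probability that $l$ is not fresh is thus at most $6h/(M-2h)<1/16$. At least $h/2$ indices are fresh, except with probability $2^h16^{-h/2}=2^{-h}$.

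Now reveal everything except the orientations of the fresh pairs. Up to an additive constant, $\Delta_u-\Delta_v$ is a uniformly random subset sum of the fresh $y_l$. In increasing order, each of these is at least twice its predecessor. Distinct subsets therefore have sums at least $2^{-M}\operatorname{spr}(w)$ apart, so at most one orientation violates (14).

The failure probability for $\{u,v\}$ is at most $2\cdot2^{-h/2}$. A union bound over fewer than $|U|^2/2$ pairs proves the claim. Fix such a $\tau$.

**2. The process $\Delta$ moves little.** Let $\sigma$ be a deterministic stationary policy that is optimal for $r(i,a)=\mathbf1\{a=\tau(i)\}$. By completeness, $x(\sigma)$ has mass at most $\epsilon$ on pairs with $a\ne\tau(i)$. In particular, $c\cdot x(\sigma)\ge\delta-\epsilon$. By safety, $V(c)\le\delta+\epsilon$.

By (13), the drift under $\sigma$ at $u$ is

$$\Delta_u-\mathbb E\Delta_{\rm next}=\big[V_u(c)-\ell\,2^{-a}-\mathbb EV_{\rm next}(c)\big]+\ell\,\big[2^{-a}-2^{-\tau(i)}\big].$$

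The first term is nonnegative, and its expected sum is $V(c)-c\cdot x(\sigma)\le2\epsilon$. The expected sum of the absolute values of the second is at most $\epsilon$. So the expected total absolute drift is at most $3\epsilon$. As $\Delta_\bot=0$, also $|\Delta_{u_0}|\le3\epsilon$.

Fix a state $v$ and follow $|\Delta_{u_t}-\Delta_v|$. By Jensen's inequality, its expected increment is at least minus the absolute drift. At $v$, its increment equals $|\Delta_{u_{t+1}}-\Delta_{u_t}|$. Its total change from start to termination is at most $3\epsilon$. The expected total movement of $\Delta$ on steps taken from $v$ is therefore at most $6\epsilon$. Summing over $v$ gives

$$\mathbb E_\sigma\sum_t|\Delta_{u_{t+1}}-\Delta_{u_t}|\le6|U|\epsilon.\tag{15}$$

**3. So little movement cannot emit all the mass.** Let $\operatorname{med}(u,v)$ be the average of the two middle entries of $w_u-w_v$. This is antisymmetric in $u,v$. By (14), all but at most $2h$ entries lie within $\Lambda|\Delta_u-\Delta_v|$ of it. Call those coordinates *typical* for the pair.

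Suppose $\Delta_v$ lies between $\Delta_u$ and $\Delta_z$. A coordinate typical for all three pairs shows that

$$|\operatorname{med}(u,v)+\operatorname{med}(v,z)-\operatorname{med}(u,z)|\le2\Lambda|\Delta_u-\Delta_z|.$$

Sort the states as $v_1,v_2,\dots$ by $\Delta$, and put $F(v_j)=\sum_{l<j}\operatorname{med}(v_{l+1},v_l)$. Repeated use of the last inequality gives

$$|F(u)-F(v)-\operatorname{med}(u,v)|\le2|U|\Lambda|\Delta_u-\Delta_v|.\tag{16}$$

Read (13) at a coordinate other than $i$ that is typical for both $(u,u')$ and $(u,u'')$. This gives

$$|p\operatorname{med}(u,u')+(1-p)\operatorname{med}(u,u'')|\le\Lambda\,\mathbb E|\Delta_{\rm next}-\Delta_u|.$$

With (16), it follows that $|F(u)-\mathbb EF({\rm next})|\le3|U|\Lambda\,\mathbb E|\Delta_{\rm next}-\Delta_u|$. Summing along $\sigma$ and applying (15) yields $|F(u_0)-F(\bot)|\le18|U|^2\Lambda\epsilon$.

Finally, $\operatorname{med}(u_0,\bot)=1/M$. One more use of (16) gives

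$$\frac1M\le24|U|^2\Lambda\epsilon<48\cdot2^{M/200-M},$$

which is false for $M\ge100$. Hence $|U|\ge2^{h/4}=2^{M/400}$. ∎

## B Extended Related Work

**Budgets and shields.** Allocation of an expected budget among successors appears in Boutilier and Lu (2016), Carrara et al. (2019), and Hamel-De le Court, Belardinelli, and Goodall (2025). Lemma 3.5 combines this with rounding in the style of McMahan (2025), and we claim no novelty for its idea. ProSh (Hamel-De le Court, Ohlmann, and Belardinelli 2025) uses a critic-based budget update and proves optimality for deterministic environments. Sootla et al. (2022) and Yu, Bae, and Lee (2026) combine a safety state with a reshaped reward.

**Ideas behind the upper bound.** Approximating many expectations by a few samples is classical (Althöfer 1994). The debt is a virtual queue with a quadratic drift analysis (Neely 2010), and the uniform write-off is the decrement step of Misra and Gries (1982). The quantity $\ln\Gamma$ has the form of Carl's (1985) entropy estimates for operators from $\ell_1$ to $\ell_\infty$. Our contribution is to combine these ideas into a reward-independent MDP of that size in which every policy is safe.

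**Ideas behind the lower bounds.** Keeping only small critical sets follows Razborov's (1985) approximation method. Successively restricting a large family of tests is in the spirit of Raz and McKenzie (1999). Prices that give all cells equal mass are familiar from assignment problems and semi-discrete transport (Aurenhammer, Hoffmann, and Aronov 1998). Here they provide an exact Bellman inequality for an arbitrary MDP.

Klein and Young (2015) use random matrices to bound the support of approximate solutions, and hence the number of iterations of Lagrangian methods. A support bound alone does not give ours, since a small MDP can represent exponentially many supports. Jukna and Seiwert (2020) prove approximation lower bounds for acyclic tropical circuits without scalar gates, a model that does not include stochastic transitions.
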